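\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ce}{\mathrm{CE}}
\newcommand{\ece}{\mathrm{ECE}}
\newcommand{\sce}{\mathrm{SCE}}
\newcommand{\shp}{\mathrm{SHP}}
\newcommand{\bs}{\mathcal{BS}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\midp}{\mathrm{mid}}
\newcommand{\Ot}{\widetilde{O}}

\title{Online Platt Scaling with Calibeating on Every Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce Local OPS (LOPS), a method that calibeats the Online Platt Scaling (OPS) forecaster, or any other expert, on all time windows at once. For an expert with $m$ bins, Gupta and Ramdas (2023) obtained calibration error $O(1/m+m/\sqrt T)$ and sharpness loss $\Ot(1/m+m^2/T)$, averaged over the whole horizon $T$. Hu, Tian and Yang (2026) reached calibration error of order $T^{-1/3}$, again over the whole horizon. Against an adaptive adversary, on every window of every length $n$, LOPS has unbinned calibration error $\Ot(n^{-1/3}+\sqrt{m/n})$, and its Brier score is within $O(m\log T/n)$ of the best relabeling of the expert's bins for that window. For $m\le T^{1/3}$ and all $n$, we show that no forecaster with this Brier guarantee has a better calibration rate, up to logarithmic factors. Finally, on windows without drift, the calibration error of LOPS automatically improves to $\Ot(\sqrt{m/n})$.
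\end{abstract}

\section{Introduction}
\label{sec:intro}

Post-hoc calibration turns the scores of a trained classifier into numbers that can be read as probabilities. Suppose forecasts $p_t\in[0,1]$ are made for a stream of outcomes $y_t\in\{0,1\}$, $t\in[T]:=\{1,\dots,T\}$. Roughly, the forecasts are calibrated on a set of rounds $I$ if
\begin{equation}
\text{Average}\{y_t: t\in I,\ p_t=v\}\approx v\quad\text{for the values $v$ forecast in $I$.}
\label{eq:informal}
\end{equation}
For $I=[T]$, a randomized forecaster can achieve \eqref{eq:informal} on every outcome sequence \citep{fv98}. It is harder to do so while keeping the information in the classifier's scores.

\citet{gr23} proposed a two-step solution for drifting data. The first step, Online Platt Scaling (OPS), fits the map of \citet{platt99} online and yields an \emph{expert} forecast $q_t$. The second step sorts $q_t$ into $m$ bins of width $\epsilon=1/m$ and hedges within each bin, a form of \emph{calibeating} due to \citet{ke17} and \citet{fh23}. The resulting method is called HOPS. Theorem~3.2 of Gupta and Ramdas bounds its binned calibration error (CE) and sharpness (SHP):
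\begin{equation}
\E[\ce(p)]\le\frac\epsilon2+\frac{2}{\epsilon\sqrt T},\qquad
\E[\shp(p)]\ge\shp(q)-\epsilon-\frac{\log T+1}{\epsilon^2T}.
\label{eq:hops}
\end{equation}
The first bound is at best of order $T^{-1/4}$. Better tradeoffs were found by \citet{oks24} and \citet{chjl26}. The strongest that we know of is due to \citet{hty26}, who combine calibration error $O(T^{-1/3})$ with excess Brier score $O(T^{-2/3})$ and show that this pair is optimal.

These guarantees are averages over the whole stream, and under drift an average can hide a great deal. If the outcomes are $0$ in the first half and $1$ in the second, the constant forecast $1/2$ is perfectly calibrated overall, yet it is off by $1/2$ in each half. We would like \eqref{eq:informal} to hold on every \emph{window}, meaning every interval of consecutive rounds. This is the calibration analogue of adaptive regret \citep{hs09,dgs15}, which Gupta and Ramdas suggested as a way to improve OPS.

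Multi-objective online methods can enforce a given list of constraints on all windows \citep{lnpr22,kgj26,nr26}. For calibration on a grid of $K$ forecast values, this approach leads to errors of the form $\Ot(1/K+\sqrt{K/n})$ on windows of length $n$. This is $\Ot(n^{-1/3})$ only when $n\approx K^3$. Short windows call for a coarse grid and long windows for a fine one, and every round lies in windows of both kinds. We therefore ask:
\begin{center}
(Q1) Can one forecaster have calibration error $\Ot(n^{-1/3})$\\ on all windows of all lengths $n$?
\end{center}
Drift also changes what the expert's forecasts mean. A bin that indicates a probability of $0.2$ today may indicate $0.8$ later, so sharpness should be measured locally too.
\begin{center}
(Q2) Can the same forecaster keep the expert's sharpness on every window,\\ and what does this cost in calibration?
\end{center}
We answer (Q1) positively. For (Q2), we show that logarithmic calibeating on every window is possible at an added calibration error of $\Ot(\sqrt{m/n})$, and that the resulting rate is optimal up to logarithms when $m\le T^{1/3}$. Table~\ref{tab:rates} compares the guarantees.

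\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Method & Holds on & Calibration error & Calibeating error\\
\midrule
HOPS \citep{gr23} & $[T]$ & $1/m+m/\sqrt T$ & $1/m+m^2/T$\\
\citet{hty26} & $[T]$ & $T^{-1/3}$ & $T^{-2/3}+m/T$\\
\midrule
LOPS (Theorem~\ref{thm:main}) & $[T]$ & $T^{-1/3}$ & $m/T$\\
 & every window & $n^{-1/3}+\sqrt{m/n}$ & $m/n$\\
\bottomrule
\end{tabular}
\caption{Rates for an expert with $m$ bins, omitting constants and logarithms. Calibeating error is the forecaster's Brier score minus the expert's refinement (Section~\ref{sec:metrics}), and $n$ is the window length. The last two rows hold for the same run of LOPS.}
\label{tab:rates}
\end{table}

\subsection{Post-hoc calibration on every window}
\label{sec:protocol}

The protocol is as follows. The horizon $T\ge16$ and the integer $m=1/\epsilon\in[T]$ are known. The $\epsilon$-bins are $B_1=[0,\epsilon),\dots,B_m=[1-\epsilon,1]$. In round $t$, the forecaster sees $q_t\in[0,1]$, whose bin index we call $b_t$, and announces a distribution for its forecast. The adversary chooses $y_t$ knowing this distribution and the entire past, but not the current random draw. Then the draw and $y_t$ are revealed. We have the OPS expert in mind, but $q_t$ may also be chosen adversarially. Throughout, $C$ is an absolute constant that may change between occurrences, and $\Ot$ hides powers of $\log T$.

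Our method, Local OPS (LOPS), has two parts. A hedging step produces a finely discretized \emph{proxy} $\mu_t$ that behaves like the true probability of $y_t=1$. A deterministic step, \emph{lazy rounding}, turns $\mu_t$ into the forecast $p_t$. The hedging step uses known tools. The new ingredient is the rounding, which acts like a coarse grid on short windows and like a fine grid on long ones.

Section~\ref{sec:rounding} describes lazy rounding, Section~\ref{sec:lops} gives the guarantees for LOPS, and Section~\ref{sec:lower} gives lower bounds.

\section{Lazy rounding}
\label{sec:rounding}

Imagine that the true probability $\mu_t$ were revealed before each forecast, as in the minimax proof of calibration \citep{hart22}. Calibration error would then have two sources. One is the bias from rounding $\mu_t$ to $p_t$. The other is noise, of order $\sqrt{d/n}$ on a window of length $n$ that contains $d$ distinct forecasts. So we want a rounding rule that has small bias and uses few values on every window.

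Set
\begin{equation}
r=\min\big\{m,\lceil\sqrt{T/m}\,\rceil\big\},\qquad r_\ell=2^\ell r,\qquad w_\ell=1/r_\ell,\qquad k_n=\max\{r,n^{1/3}\},
\label{eq:params}
\end{equation}
and let $H$ be the least $\ell\ge0$ with $r_\ell^2\ge T/m$. Note that $r\le2\sqrt{T/m}$, hence $r^3\le4T$. Also, $r=m$ whenever $m\le T^{1/3}$ or $H\ge1$.

The \emph{cells of level $\ell$} are the $r_\ell$ intervals $[0,w_\ell),\dots,[1-w_\ell,1]$. The two halves of a cell are its \emph{children}. Forecasts will be mid-points of cells. Distinct cells have distinct mid-points, since a level-$\ell$ mid-point is an odd multiple of $w_\ell/2$. Given $(b_t,\mu_t)$, the rule proceeds in two stages.

\subsection{Choosing a resolution via anchors}

For each bin $b$ and level $j<H$, keep an \emph{anchor} $a_{b,j}$, initially $1/2$, and a buffer, initially empty. The \emph{entry level} of round $t$ is
\[
j_t=\min\big(\{j<H:\ |\mu_t-a_{b_t,j}|>2w_j\}\cup\{H\}\big),
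\]
and the \emph{entry cell} is the level-$j_t$ cell containing $\mu_t$. If $j_t<H$, append $\mu_t$ to buffer $(b_t,j_t)$. If this buffer now holds $r_{j_t}^2$ numbers, replace $a_{b_t,j_t}$ by their average and empty the buffer. The rounds that fill a buffer once form a \emph{batch}.

Thus a coarse cell is used only when the proxy has moved away from its recent values in the same bin. Such movement is costly for every fixed relabeling of that bin, and this will pay for the coarse rounding.

\subsection{Choosing a forecast via counters}

Every cell $Q$ has a \emph{counter} $z_Q$, initially $0$ and shared by all bins. Start with $Q$ equal to the entry cell, and repeat the following, where $\ell$ is the level of $Q$.
\begin{itemize}[itemsep=0pt]
\item If $|z_Q+\mu_t-\midp(Q)|\le r_\ell$, the round \emph{stops} at $Q$: forecast $p_t=\midp(Q)$ and add $\mu_t-p_t$ to $z_Q$.
\item Otherwise, $Q$ \emph{passes} the round on: replace $Q$ by its child that contains $\mu_t$.
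\end{itemize}
We always have $|z_Q|\le r_\ell$, and a stop changes $z_Q$ by at most $w_\ell/2$. So a level-$\ell$ cell can pass a round only after at least $2r_\ell^2$ earlier rounds have stopped there. In particular, the descent never goes beyond the first level with $r_\ell^2\ge T$. Let $\mathcal V$ be the finite set of mid-points of cells up to that level. By construction,
\begin{equation}
\text{$p_t$ and $\mu_t$ both lie in the entry cell, and}\quad|p_t-\mu_t|\le w_{j_t}/2.
\label{eq:close}
\end{equation}

\subsection{Few forecasts and small bias on every window}

For a window $I$, let $d_I$ be the number of distinct forecasts in $I$, and let $n_v=|\{t\in I:p_t=v\}|$. For a relabeling $c\in[0,1]^m$ of the bins, let $V_I(c)=\sum_{t\in I}(\mu_t-c_{b_t})^2$.

\begin{theorem}
\label{thm:rounding}
For any sequence $(b_t,\mu_t)_{t=1}^T$, any window $I$ of length $n$, and any $c\in[0,1]^m$, lazy rounding satisfies
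\begin{align}
\Big(\sum_{t\in I:\,p_t=v}(\mu_t-v)\Big)^2&\le n_v\quad\text{for every }v,\label{eq:bias}\\
d_I&\le Ck_n\log^2(eT/n),\label{eq:count}\\
d_I&\le C\big(m+m^{2/3}V_I(c)^{1/3}\big)\log^2T,\label{eq:count2}\\
\sum_{t\in I}(p_t-\mu_t)^2&\le\tfrac14V_I(c)+Cm\log(2+n/m).\label{eq:distortion}
\end{align}
\end{theorem}

All proofs appear in Appendix~\ref{app:proofs}. The central claim is \eqref{eq:count}. When a window begins, many counters may already be full, so one might expect many fine cells to be within reach. However, a full counter blocks only one sign of $\mu_t-\midp(Q)$, so it passes rounds to only one child. To reach the other child, the adversary must move the counter across its range, which takes at least $2r_\ell^2$ rounds \emph{inside the window}. The visited cells therefore form paths that rarely branch.

Multiscale cells with a budget on their bias appear in \citet{ddfgko25}, and \citet{hmrz26} refine a grid in the places where it is used often. Both works bound the error accumulated from the first round. We add the branching argument, which is valid from any starting state, and the anchors, which give \eqref{eq:distortion}.

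\section{Calibeating the OPS forecaster on every window}
\label{sec:lops}

\subsection{Segue: calibration and sharpness on a window}
\label{sec:metrics}

Fix a window $I$ of length $n$ and a forecast sequence $p$. Let $N_b$ be the number of $t\in I$ with $p_t\in B_b$, and let $\widehat y_b,\widehat p_b$ be the average outcome and average forecast over these rounds. Empty bins are omitted from sums. The metrics of \citet{gr23}, restricted to $I$, are
\[
\ce_I(p)=\frac1n\sum_bN_b|\widehat y_b-\widehat p_b|,\qquad\shp_I(p)=\frac1n\sum_bN_b\widehat y_b^{\,2}.
\]
The Brier score and the refinement are
\[
\bs_I(p)=\frac1n\sum_{t\in I}(y_t-p_t)^2,\qquad
\Rcal_I(p)=\frac1n\sum_bN_b\widehat y_b(1-\widehat y_b)=\frac1n\sum_{t\in I}y_t-\shp_I(p).
\]
Refinement is the Brier score of the best relabeling of the bins in hindsight. For the expert, this reads $\Rcal_I(q)=\min_{c\in[0,1]^m}\frac1n\sum_{t\in I}(y_t-c_{b_t})^2$.

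We bound calibration error without binning. With $\bar y_v$ the average outcome over $\{t\in I:p_t=v\}$, define the unbinned and the squared calibration errors
\[
\ece_I(p)=\frac1n\sum_vn_v|\bar y_v-v|,\qquad\sce_I(p)=\frac1n\sum_vn_v(\bar y_v-v)^2.
\]
The triangle and Cauchy--Schwarz inequalities give $\ce_I\le\ece_I\le\sqrt{\sce_I}$, whatever bins are used to define $\ce_I$.

\subsection{Calibeating via hedging and lazy rounding}

True probabilities are not available, and for adversarial data they need not exist. We obtain a substitute by randomized defensive forecasting \citep{vs05}. For each window we introduce a family of bettors, who gain wealth if the residuals $y_t-\mu_t$ fail to look like noise on that window. Hedging between two neighboring values of $\mu_t$, as in \citet{foster99}, keeps their total expected wealth bounded. LOPS draws $\mu_t$ in this way and forecasts its lazy rounding. Appendix~\ref{app:hedging} gives the full procedure. It has no parameters other than $m$ and $T$, and it uses $\mathrm{poly}(T)$ arithmetic operations per round.

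\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$, and write
\[
L=\log(T/\delta),\qquad D_n=k_n\log^2(eT/n),\qquad\Gamma_n=\frac{m\log(2+n/m)+L}{n},
\]
where $k_n\le\max\{m,n^{1/3}\}$ is defined in \eqref{eq:params}. Against any adversary, with probability at least $1-\delta$, the LOPS forecasts $p$ satisfy the following for all $n\in[T]$ and all windows $I$ of length $n$. The calibration errors are bounded as
\begin{align}
\ce_I(p)\le\ece_I(p)&\le C\sqrt{(D_n+L)/n},\label{eq:ece}\\
\sce_I(p)&\le C(D_n\log\log T+L)/n,\label{eq:sce}
\end{align}
and the Brier score and sharpness are bounded as
\begin{align}
\bs_I(p)&\le\Rcal_I(q)+C\Gamma_n,\label{eq:beat}\\
\shp_I(p)&\ge\shp_I(q)-\epsilon^2/2-C\Gamma_n,\label{eq:shp}\\
\bs_I(p)&\le\bs_I(q)+\epsilon^2/2+C\Gamma_n.\label{eq:raw}
\end{align}
For each fixed window, the same bounds hold in expectation with $L=\log T$.
\end{theorem}

Taking $m=1$ answers (Q1). To compare with \eqref{eq:hops}, take $I=[T]$. Since $k_T\le2T^{1/3}$, for every $\epsilon$ we get
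\[
\E[\ece_{[T]}(p)]=O(T^{-1/3}),\qquad
\E[\shp_{[T]}(q)-\shp_{[T]}(p)]\le\frac{\epsilon^2}2+O\Big(\frac{\log T}{\epsilon T}\Big).
\]
The calibration error no longer has a floor of $\epsilon/2$, and both terms of the sharpness loss improve by a factor of order $\epsilon$. The term $\epsilon^2/2$ in \eqref{eq:shp} comes only from binning our own forecasts. If the sharpness of $p$ is computed over its exact values, \eqref{eq:beat} removes this term, because the corresponding refinement is at most $\bs_I(p)$.

For fixed $m$, \citet{chjl26} obtain logarithmic calibeating together with calibration error $\Ot(T^{-1/4})$. \citet{hty26} obtain calibration error of order $T^{-1/3}$, at an added calibeating error of order $T^{-2/3}$. Their results cover all Lipschitz proper losses, whereas ours concern the Brier score. For that score, Theorem~\ref{thm:main} attains the better rate on each side and extends both to all windows. The extension needs a different algorithm. By Theorem~\ref{thm:lower}(b) below, any method that stays within $O(T^{-2/3})$ of the Brier score of an arbitrary unbinned expert, as their recalibration algorithm does, can be forced to have constant ECE on a window of length about $T^{1/3}$.

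\subsection{Faster rates on windows with little drift}

Suppose that the adversary chooses a probability $\theta_t$, and that $y_t\sim\mathrm{Bernoulli}(\theta_t)$ is drawn independently of the forecaster's current draw. We measure the drift in a window by
\[
\Delta_I=\min_{c\in[0,1]^m}\sum_{t\in I}(\theta_t-c_{b_t})^2.
\]

\begin{theorem}
\label{thm:drift}
With probability at least $1-\delta$, the same LOPS forecasts satisfy, for all windows $I$,
\[
\ece_I(p)^2\le\sce_I(p)\le C\log^3(T/\delta)\cdot\frac{m+m^{2/3}\Delta_I^{1/3}}{|I|}.
\]
\end{theorem}

If each bin has a constant outcome probability during $I$, then $\ece_I(p)=\Ot(\sqrt{m/|I|})$, even if all earlier data were adversarial. Without an expert, \citet{llr26} prove
$T\cdot\sce_{[T]}=\Ot\big((1+\min_c\sum_t|\theta_t-c|)^{1/3}\big)$. The case $m=1$ of Theorem~\ref{thm:drift} replaces the absolute deviations in this bound by their squares, and it holds on every window.

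\section{Lower bounds}
\label{sec:lower}

For calibration alone over the whole horizon, the rate $T^{-1/3}$ can be beaten \citep{ddfgko25,noarov26}. The next result shows that this is not possible for a forecaster that calibeats at a logarithmic rate on every window. It also shows that the term $\sqrt{m/n}$ is necessary. Below, a \emph{stream} is a fixed expert sequence together with independent Bernoulli outcomes.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for every forecaster.
\begin{enumerate}[label=(\alph*)]
\item Let $A\ge1$, and suppose that $\E[\bs_J(p)-\Rcal_J(q)]\le Am/|J|$ for all streams and all windows $J$. Let $n\in[T]$, and assume that $m\le T^{1/3}$ or $n\le r^3$. Then for some stream and some window $I$ of length $n$,
\[
\E[\ece_I(p)]\ge c_0\min\big\{1,\ A^{-1}\sqrt{k_n/n}\big\}.
\]
\item Let $\eta\in(0,1]$, and suppose that $\E[\bs_{[T]}(p)-\bs_{[T]}(q)]\le\eta^2$ for all streams. Let $n\le\min\{T,\eta^{-3}\}$. Then for some stream and some window $I$ of length $n$,
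\[
\E[\ece_I(p)]\ge c_0\min\big\{1,\ (\eta n)^{-1/2}\big\}.
\]
\end{enumerate}
\end{theorem}

LOPS satisfies the hypothesis of (a) with $A=O(\log T)$. So for $m\le T^{1/3}$, the best worst-case ECE on windows of length $n$, among forecasters with this guarantee, is
\[
\min\big\{1,\ n^{-1/3}+\sqrt{m/n}\big\}
\]
up to a factor $O(\log T)$ in either direction. LOPS attains this for all $n$ simultaneously. The range $m\le T^{1/3}$ covers the orders $\epsilon=T^{-1/4}$ and $\epsilon=T^{-1/3}$ suggested for HOPS.

Part (b) explains the term $\epsilon^2/2$ in \eqref{eq:raw}. A guarantee of $\eta^2$ against the unbinned expert forces constant ECE on windows of length about $1/\eta$. This is compatible with \eqref{eq:ece} only if $1/\eta=\Ot(m)$.

The hard streams use a grid of Bernoulli means, and the proof charges forecasts that are far from the mean to the excess Brier score. Both ideas are from \citet{hty26}, who build on \citet{clnr26}. We adapt them to windows and to experts with few bins.

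\section{Summary}

We strengthened the adversarial guarantee for OPS with calibeating in two ways: the rates are faster, and they hold on every window. The main step was a rounding rule whose effective grid size matches the length of whichever window is examined. The resulting calibration rate is optimal up to logarithms for $m\le T^{1/3}$, given the calibeating guarantee, and it improves when there is little drift.

Some questions remain. Our upper and lower bounds differ by a factor of $O(\log^2T)$, and the lower bounds concern ECE rather than the smaller binned CE. LOPS needs to know $T$, and we have neither optimized its running time nor tested it on data. Lastly, the branching argument uses the fact that a full counter blocks just one child, which is special to binary outcomes.

\appendix

\section{The LOPS forecasting method}
\label{app:hedging}

Let $\mathcal G=\{0,1/T,\dots,1\}$. For $x\in\mathcal G$, let $P_t(x)\in\mathcal V$ be the forecast that lazy rounding would make in round $t$ if $\mu_t$ were $x$. Let $\widetilde P_t(x)$ be the mid-point of the $\epsilon$-bin containing $P_t(x)$. Both maps are known once $q_t$ is seen, and evaluating them does not change any anchor, buffer or counter. Define
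\begin{gather*}
\Lambda_+=\{2^{-i}:1\le i\le\lceil\log_2T\rceil\},\qquad\Lambda=\{0\}\cup\Lambda_+\cup(-\Lambda_+),\\
\mathcal C_n=\{0,1/N,\dots,1\}\quad\text{with }N=\lceil\sqrt{n/m}\,\rceil.
\end{gather*}

A bettor $i$ has a weight $\pi_i$ and, in each round, a stake function $g_{i,t}:\mathcal G\to[-1/2,1/2]$. For every window $I$, with $n=|I|$, we create four groups of bettors. They stake $0$ outside $I$. For $t\in I$, their stakes are as follows.
\begin{center}
\begin{tabular}{cll}
\toprule
Group & One bettor for each & Stake $g_{i,t}(x)$\\
\midrule
1 & $\lambda\in\Lambda_+$ and $\sigma\in\{-1,1\}^{\mathcal V}$ & $\lambda\,\sigma_{P_t(x)}$\\
2 & $(\lambda_v)_{v\in\mathcal V}\in\Lambda^{\mathcal V}$ & $\lambda_{P_t(x)}$\\
3 & $c\in\mathcal C_n^m$ and $\Phi\in\{\text{identity},P,\widetilde P\}$ & $(c_{b_t}-\Phi_t(x))/8$\\
4 & (a single bettor) & $(q_t-P_t(x))/8$\\
\bottomrule
\end{tabular}
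\end{center}
Each group has total weight $1/(4T^2)$, divided equally among its members, so $\sum_i\pi_i\le1$. Define the wealths and the aggregate stake
\[
W_{i,t}=\prod_{s\le t}\big(1+g_{i,s}(\mu_s)(y_s-\mu_s)\big),\qquad W_t=\sum_i\pi_iW_{i,t},\qquad F_t(x)=\sum_i\pi_iW_{i,t-1}\,g_{i,t}(x).
\]

\noindent\fbox{\parbox{0.97\textwidth}{
\begin{center}\textbf{LOPS: round $t$, after observing $q_t$}\end{center}
\begin{itemize}[itemsep=2pt]
\item If $F_t(0)\le0$, set $\mu_t=0$. Otherwise, if $F_t(1)\ge0$, set $\mu_t=1$.
\item If neither holds, find neighbors $x<x'$ in $\mathcal G$ with $F_t(x)>0\ge F_t(x')$. Set $\mu_t=x'$ with probability $F_t(x)/(F_t(x)-F_t(x'))$, and $\mu_t=x$ otherwise.
\item Forecast $p_t=P_t(\mu_t)$, and update the anchors, buffers and counters as in Section~\ref{sec:rounding}.
\item Observe $y_t$ and update the wealths.
\end{itemize}}}

\medskip
There are exponentially many bettors, but they need not be listed. For a fixed window (and fixed $\lambda$ in group~1), the sum over group~1 or group~2 factors into one short sum for each $v\in\mathcal V$. For a fixed window and fixed $\Phi$, the sum over group~3 factors into one short sum for each bin. Hence $F_t$ can be evaluated with $\mathrm{poly}(T)$ arithmetic operations.

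\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
\textbf{Bias bound \eqref{eq:bias}.} Let $v=\midp(Q)$, with $Q$ of level $\ell$. The sum in \eqref{eq:bias} is the change in $z_Q$ during $I$, so its absolute value is at most $2r_\ell$. Its absolute value is also at most $n_vw_\ell/2$. The product of these two bounds is $n_v$.

\medskip
\textbf{Worst-case count \eqref{eq:count}.} Call a cell \emph{visited} if some round in $I$ stops at it or is passed on by it. Call it a \emph{fork} if it passes rounds in $I$ to both of its children. At level $\ell$, let $u_\ell$ be the number of visited cells, $f_\ell$ the number of forks, and $e_\ell$ the number of cells that serve as an entry cell during $I$. Clearly $d_I\le\sum_\ell u_\ell$ and $u_\ell\le r_\ell$.

A visited cell is an entry cell or has received a round from its parent. Therefore
\begin{equation}
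u_{\ell+1}\le u_\ell+f_\ell+e_{\ell+1}.\label{eq:rec1}
\end{equation}
A cell needs $2r_\ell^2$ stops before its first pass, so at most $T/(2r_\ell^2)$ cells of level $\ell$ ever pass a round. Therefore we also have
\begin{equation}
u_{\ell+1}\le T/r_\ell^2+e_{\ell+1}.\label{eq:rec2}
\end{equation}

We now bound $f_\ell$. If a level-$\ell$ cell $Q$ passes round $t$ to its right child, then $0\le\mu_t-\midp(Q)\le w_\ell/2$. Since $|z_Q|\le r_\ell$, this forces $z_Q>r_\ell-w_\ell/2\ge r_\ell/2$. In the same way, a pass to the left child forces $z_Q<-r_\ell/2$. Between two such passes the counter moves by more than $r_\ell$, in steps of at most $w_\ell/2$. Hence
\begin{equation}
\text{at least $2r_\ell^2$ rounds of $I$ stop at each level-$\ell$ fork, and so}\quad f_\ell\le n/(2r_\ell^2).\label{eq:forks}
\end{equation}

Next we bound $e_{\ell+1}$, which is zero for $\ell\ge H$. Let $\ell<H$, so that $r=m$. If $j_t=\ell+1$, then $|\mu_t-a_{b_t,\ell}|\le2w_\ell$. An interval of length $4w_\ell=8w_{\ell+1}$ meets at most $9$ cells of level $\ell+1$, so each anchor value accounts for at most $9$ entry cells. If bin $b$ occurs $n(b)$ times in $I$, then $a_{b,\ell}$ takes at most $2+n(b)/r_\ell^2$ successive values during $I$. Summing over $b$ gives
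\begin{equation}
e_{\ell+1}\le(18r+9n/r_\ell^2)\,\mathbf 1\{\ell<H\}.\label{eq:entries}
\end{equation}

Write $k=k_n$, so that $r\le k$ and $n\le k^3$. Let $\ell_0$ be the least level with $r_{\ell_0}\ge k$, and note that $r_{\ell_0}\le2k$. Let $\ell_1$ be the least level $\ell\ge\ell_0$ with $r_\ell^2\ge T/k$. Since $r_{\ell_0+i}^2\ge4^ik^2\ge4^in/k$, we have $\ell_1-\ell_0\le1+\log_4(T/n)$. We sum $u_\ell$ over three ranges.
\begin{itemize}
\item The levels $\ell\le\ell_0$ contribute at most $2r_{\ell_0}\le4k$.
\item For $\ell\ge\ell_0$ we have $n/r_\ell^2\le k$, so $f_\ell+e_{\ell+1}\le28k$ by \eqref{eq:forks} and \eqref{eq:entries}. By \eqref{eq:rec1}, $u_{\ell_0+i}\le2k+28ki$. Thus the levels $\ell_0<\ell\le\ell_1$ contribute at most $Ck\log^2(eT/n)$.
\item By \eqref{eq:rec2} and \eqref{eq:entries}, the levels $\ell>\ell_1$ contribute at most
\[
\sum_{\ell\ge\ell_1}\frac{10T}{r_\ell^2}+18r(H-\ell_1)_+\le14k+18r(H-\ell_1)_+.
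\]
If $H>\ell_1$, then $r=m$ and $r_{H-1}^2<T/r$. In that case $H-\ell_1\le4^{H-1-\ell_1}=r_{H-1}^2/r_{\ell_1}^2\le k/r$. So these levels contribute at most $32k$.
\end{itemize}
Adding the three contributions proves \eqref{eq:count}.

\medskip
\textbf{Drift-dependent count \eqref{eq:count2}.} Put $V=V_I(c)$ and $s=1+(V/m)^{1/3}$, and fix a level $\ell$. At most $m(2s+2)$ cells of this level meet $\bigcup_b[c_b-sw_\ell,c_b+sw_\ell]$. By \eqref{eq:forks}, the rounds that stop at any other fork contribute at least $2s^2$ to $V$. Hence
\[
f_\ell\le m(2s+2)+V/(2s^2).
\]
For $\ell<H$, consider the successive values $a$ of $a_{b,\ell}$ during $I$. Apart from the first two, each is the average of a batch contained in $I$. If $|a-c_b|>sw_\ell$, that batch contributes at least $r_\ell^2(a-c_b)^2\ge s^2$ to $V$, by Jensen's inequality. So over all bins, at most $2m+V/s^2$ anchor values have $|a-c_b|>sw_\ell$, and each accounts for at most $9$ entry cells. The entry cells arising from the other values of $a_{b,\ell}$ all meet $[c_b-(s+2)w_\ell,c_b+(s+2)w_\ell]$, and at most $4s+10$ cells of level $\ell+1$ do so. Hence
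\[
e_{\ell+1}\le9(2m+V/s^2)+m(4s+10).
\]
Since $V/s^2\le ms$, we obtain $f_\ell+e_{\ell+1}\le Cms$ for all $\ell$. Also $u_0\le r\le m$, so \eqref{eq:rec1} gives $u_\ell\le Cms(\ell+1)$. Summing over the $O(\log T)$ levels that can be visited proves \eqref{eq:count2}.

\medskip
\textbf{Rounding error \eqref{eq:distortion}.} By \eqref{eq:close}, it suffices to show that
\begin{equation}
\sum_{t\in I}w_{j_t}^2\le V_I(c)+Cm\log(2+n/m).\label{eq:widths}
\end{equation}
Fix $b$ and $j<H$. The rounds with $(b_t,j_t)=(b,j)$ are divided into consecutive batches of size $r_j^2$, the last of which may be incomplete. A complete batch inside $I$ contributes exactly $1$ to the left side of \eqref{eq:widths}. Let $\mathcal A,\mathcal A'$ be consecutive complete batches inside $I$, and let $a$ be the average of $\mu_t$ over $\mathcal A$. Every $t\in\mathcal A'$ was compared with the anchor $a$, so $|\mu_t-a|>2w_j$. Applying Jensen's inequality on $\mathcal A$, and using $|\mathcal A|=|\mathcal A'|$,
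\[
\sum_{t\in\mathcal A\cup\mathcal A'}(\mu_t-c_b)^2\ge\sum_{t\in\mathcal A'}\big[(a-c_b)^2+(\mu_t-c_b)^2\big]\ge\frac12\sum_{t\in\mathcal A'}(\mu_t-a)^2\ge2.
\]
So the pair contributes at least as much to $V_I(c)$ as to the left side of \eqref{eq:widths}.

Group the complete batches inside $I$ into disjoint consecutive pairs. For each $(b,j)$, this leaves at most one complete batch and two partial ones. Since $w_j\le2^{-j}$, the leftover rounds of level $j$, over all bins, contribute at most $\min\{3m,4^{-j}n\}$. The rounds with $j_t=H$ obey the same bound with $j=H$, because $nw_H^2\le nm/T\le m$. Finally, $\sum_{j\ge0}\min\{3m,4^{-j}n\}\le Cm\log(2+n/m)$, which proves \eqref{eq:widths}.
\end{proof}

The results of Section~\ref{sec:lops} use the following form of the standard defensive forecasting argument.

\begin{lemma}[Wealth lemma]
\label{lem:wealth}
Let $Z=\log\max\{1,W_T\}$. Against any adversary, $\E[e^Z]\le3$. Moreover, on every run the following holds. If a set of bettors with total weight $\pi>0$ all placed the same realized stakes $g_t=g_{i,t}(\mu_t)$, $t\in[T]$, then
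\[
\sum_tg_t(y_t-\mu_t)\le\sum_tg_t^2+\log(1/\pi)+Z.
\]
\end{lemma}

\begin{proof}
We have $W_t-W_{t-1}=F_t(\mu_t)(y_t-\mu_t)$ and $|F_t|\le W_{t-1}/2$. In the two deterministic cases of LOPS, this increment is nonpositive. In the randomized case, condition on the past, $q_t$ and $y_t$. The probabilities were chosen so that $F_t(\mu_t)$ has mean zero. Hence the expected increment equals $\E[F_t(\mu_t)(x-\mu_t)]\le W_{t-1}/(2T)$. It follows that $\E[W_T]\le(1+\frac1{2T})^T\le2$, and so $\E[e^Z]\le3$.

For the second claim, note that $\pi\prod_t(1+g_t(y_t-\mu_t))\le W_T$. Take logarithms, and use $|y_t-\mu_t|\le1$ together with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.
\end{proof}

The second claim holds on every run, so the set of bettors may be chosen in hindsight. From now on, let
\[
Y=\log(12T^3)+Z,\qquad G_n=m\log|\mathcal C_n|+Y\le Cm\log(2+n/m)+Y.
\]
By Lemma~\ref{lem:wealth} and the inequalities of Markov and Jensen,
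\begin{equation}
\Pr\big(Y>5\log(T/\delta)\big)\le\delta,\qquad\E[Y]\le5\log T.\label{eq:Y}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove each bound on every run and for every window, with $Y$ in place of $L$. Both forms of the theorem then follow from \eqref{eq:Y} and concavity of the square root. Fix $I$, and write $d=d_I$.

\medskip
\textbf{Calibration bounds \eqref{eq:ece} and \eqref{eq:sce}.} For each of the $d$ values $v$ forecast in $I$, let $S_v=\sum_{t\in I:p_t=v}(y_t-\mu_t)$. By \eqref{eq:bias},
\begin{equation}
n_v|\bar y_v-v|\le|S_v|+\sqrt{n_v}.\label{eq:split}
\end{equation}
For $\lambda\in\Lambda_+$, take the group-1 bettors of $I$ that have this $\lambda$ and whose signs match those of $S_v$ at the $d$ values (use $+1$ if $S_v=0$). Their total weight is at least $2^{-d}/(4T^3)$, so Lemma~\ref{lem:wealth} gives
\[
\lambda\sum_v|S_v|\le\lambda^2n+d+Y.
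\]
If $d+Y<n$, there is a $\lambda\in\Lambda_+$ between $\frac12\sqrt{(d+Y)/n}$ and $\sqrt{(d+Y)/n}$. This choice yields $\sum_v|S_v|\le3\sqrt{n(d+Y)}$. If $d+Y\ge n$, the same bound is trivial. Since $\sum_v\sqrt{n_v}\le\sqrt{nd}$, \eqref{eq:split} gives
\[
\ece_I(p)\le4\sqrt{(d+Y)/n}.
\]
Together with \eqref{eq:count}, this proves \eqref{eq:ece}.

Next, for each $v$ with $|S_v|\ge2$, we have $|S_v|/(2n_v)\in[1/T,1/2]$. So we can choose $\lambda_v\in\Lambda$ with the sign of $S_v$ and with $|S_v|/(4n_v)\le|\lambda_v|\le|S_v|/(2n_v)$. Then $\lambda_vS_v-\lambda_v^2n_v\ge S_v^2/(8n_v)$. For the other values forecast in $I$, set $\lambda_v=0$ and note that $S_v^2/n_v\le4$. The group-2 bettors that agree with these $d$ choices have total weight $|\Lambda|^{-d}/(4T^2)$. By Lemma~\ref{lem:wealth},
\[
\sum_vS_v^2/n_v\le4d+8(d\log|\Lambda|+Y).
\]
Using \eqref{eq:split} again,
\begin{equation}
n\cdot\sce_I(p)\le2\sum_vS_v^2/n_v+2d\le C(d\log\log T+Y).\label{eq:sce-d}
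\end{equation}
Together with \eqref{eq:count}, this proves \eqref{eq:sce}.

\medskip
\textbf{A comparison inequality.} Take a bettor of $I$ from group 3 or 4. Its realized stake has the form $(\gamma_t-\phi_t)/8$, where $\gamma_t$ is $c_{b_t}$ or $q_t$, and $\phi_t$ is $\mu_t$, $p_t$ or $\widetilde p_t:=\widetilde P_t(\mu_t)$. Lemma~\ref{lem:wealth} gives
\begin{equation}
\sum_{t\in I}(\gamma_t-\phi_t)(y_t-\mu_t)\le\frac18\sum_{t\in I}(\gamma_t-\phi_t)^2+8G_n.\label{eq:corr}
\end{equation}
We combine this with the identity
\[
(y-\phi)^2-(y-\gamma)^2=(\mu-\phi)^2-(\mu-\gamma)^2+2(\gamma-\phi)(y-\mu)
\]
and the inequality $(\gamma-\phi)^2\le2(\mu-\gamma)^2+2(\mu-\phi)^2$. The result is
\begin{equation}
\sum_{t\in I}\big[(y_t-\phi_t)^2-(y_t-\gamma_t)^2\big]\le\frac32\sum_{t\in I}(\mu_t-\phi_t)^2-\frac12\sum_{t\in I}(\mu_t-\gamma_t)^2+16G_n.\label{eq:compare}
\end{equation}

\medskip
\textbf{Calibeating bound \eqref{eq:beat}.} For each expert bin $b$, let $c_b\in\mathcal C_n$ be nearest to the average outcome of that bin in $I$ (arbitrary if the bin is empty). Each squared rounding error is at most $m/(4n)$, so the bias-variance decomposition gives
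\begin{equation}
\sum_{t\in I}(y_t-c_{b_t})^2\le n\Rcal_I(q)+m/4.\label{eq:grid}
\end{equation}
Apply \eqref{eq:compare} with $\gamma_t=c_{b_t}$ and $\phi_t=p_t$. By \eqref{eq:distortion}, its right side is at most
\[
\big(\tfrac38-\tfrac12\big)V_I(c)+Cm\log(2+n/m)+16G_n.
\]
Dropping the first term, which is nonpositive, and adding \eqref{eq:grid} proves \eqref{eq:beat}.

\medskip
\textbf{Sharpness bound \eqref{eq:shp}.} The sequence $\widetilde p$ is a relabeling of the bins of $p$, so $\Rcal_I(p)\le\bs_I(\widetilde p)$. If $r=m$, the level-0 cells are the $\epsilon$-bins, and \eqref{eq:close} gives $|\widetilde p_t-\mu_t|\le\epsilon/2$. Otherwise $w_0^2\le m/T$, and
\[
(\widetilde p_t-\mu_t)^2\le(\epsilon+w_0)^2/4\le\epsilon^2/3+w_0^2.
\]
In both cases $(\widetilde p_t-\mu_t)^2\le\epsilon^2/3+m/T$. Apply \eqref{eq:compare} with $\gamma_t=c_{b_t}$ and $\phi_t=\widetilde p_t$, and add \eqref{eq:grid}:
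\[
n\Rcal_I(p)\le n\Rcal_I(q)+n\epsilon^2/2+2m+16G_n.
\]
This proves \eqref{eq:shp}, because $\Rcal_I(p)-\Rcal_I(q)=\shp_I(q)-\shp_I(p)$.

\medskip
\textbf{Brier bound \eqref{eq:raw}.} Apply \eqref{eq:compare} with $\gamma_t=q_t$ and $\phi_t=p_t$. By \eqref{eq:close} and \eqref{eq:params}, $(p_t-\mu_t)^2\le w_0^2/4\le(\epsilon^2+m/T)/4$. So the right side of \eqref{eq:compare} is at most $n\epsilon^2/2+m+16G_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Let $L=\log(T/\delta)$. Fix a window $I$ of length $n$ and a vector $c\in\mathcal C_n^m$. Given the past, $q_t$, $\theta_t$ and $\mu_t$, the outcome $y_t$ is Bernoulli$(\theta_t)$. By Hoeffding's lemma,
\[
\E\Big[\exp\Big(\sum_{t\in I}(c_{b_t}-\mu_t)(\theta_t-y_t)-\frac18V_I(c)\Big)\Big]\le1.
\]
Apply Markov's inequality and a union bound, and use \eqref{eq:Y} with $\delta/2$. With probability at least $1-\delta$, we have $Y\le CL$ and, for all such pairs $(I,c)$,
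\[
\sum_{t\in I}(c_{b_t}-\mu_t)(\theta_t-y_t)\le\frac18V_I(c)+m\log|\mathcal C_n|+\log(2T^2/\delta).
\]
On this event, add \eqref{eq:corr} with $\gamma_t=c_{b_t}$ and $\phi_t=\mu_t$ to get
\[
\sum_{t\in I}(c_{b_t}-\mu_t)(\theta_t-\mu_t)\le\frac14V_I(c)+CmL.
\]
Each term on the left is at least $\frac12(c_{b_t}-\mu_t)^2-\frac12(\theta_t-c_{b_t})^2$. Therefore
\[
V_I(c)\le2\sum_{t\in I}(\theta_t-c_{b_t})^2+CmL.
\]
Choose $c$ by rounding the bin averages of $\theta_t$ to $\mathcal C_n$. As in \eqref{eq:grid}, the sum on the right is at most $\Delta_I+m/4$. Now \eqref{eq:count2} gives
\[
d_I\le CL^{1/3}\big(m+m^{2/3}\Delta_I^{1/3}\big)\log^2T.
\]
Substituting into \eqref{eq:sce-d} completes the proof, since $\log\log T\le CL^{2/3}$.
\end{proof}

Both parts of Theorem~\ref{thm:lower} rest on one lemma. It says that a forecaster who stays close to $K$ well-separated means cannot cancel the noise around them.

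\begin{lemma}[Noise lemma]
\label{lem:noise}
Let $I$ be a window of length $n$, let $A\ge1$ and $k\ge n^{1/3}$, and set
\[
K=\max\big\{1,\min\{n,\lfloor10^{-6}k/A^2\rfloor\}\big\},\qquad\vartheta_i=\frac14+\frac{2i-1}{4K}\quad(i\in[K]).
\]
Consider a stream in which each $t\in I$ has a fixed type $i_t\in[K]$ and mean $\theta_t=\vartheta_{i_t}$, and in which each type occurs at least $\lfloor n/K\rfloor$ times in $I$. If
\[
R:=\E\sum_{t\in I}(p_t-\theta_t)^2\le An/k^2,
\]
then $\E[\ece_I(p)]\ge\frac1{50}\sqrt{K/n}\ge10^{-5}\min\{1,A^{-1}\sqrt{k/n}\}$.
\end{lemma}

\begin{proof}
All sums over $t$ are restricted to $I$. Partition $[0,1]$ into sets $U_1,\dots,U_K$ according to the nearest $\vartheta_i$. Call round $t$ \emph{stray} if $p_t\notin U_{i_t}$. In a stray round, $|p_t-\theta_t|\ge1/(4K)$. Let $\xi_t=y_t-\theta_t$, and let $s_i(v)=1$ if $v\le\vartheta_i$ and $s_i(v)=-1$ otherwise. Define
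\begin{align*}
X_i&=\sum_{t:\,p_t\in U_i}s_i(p_t)(y_t-p_t),&
M_i&=\sum_{t:\,i_t=i}s_i(p_t)\xi_t,\\
\beta_i&=\sum_{t:\,p_t\in U_i,\ i_t\ne i}|\theta_t-p_t|,&
M_i'&=\sum_t\big(\mathbf 1\{p_t\in U_i\}-\mathbf 1\{i_t=i\}\big)s_i(p_t)\xi_t.
\end{align*}
By the triangle inequality, $n\cdot\ece_I(p)\ge\sum_i|X_i|$. Since $s_i(v)(\vartheta_i-v)\ge0$, we have $X_i\ge M_i+M_i'-\beta_i$. Hence
\begin{equation}
n\cdot\ece_I(p)\ge\sum_i\big[(M_i)_+-|M_i'|-\beta_i\big].\label{eq:lb-split}
\end{equation}

Given the past and $p_t$, the variable $\xi_t$ has mean zero, variance in $[3/16,1/4]$, and range of length one. Let $n_i\ge n/(2K)$ be the number of rounds of type $i$. Then $\E[M_i]=0$ and $\E[M_i^2]\ge3n_i/16$. The Azuma--Hoeffding inequality gives $\Pr(|M_i|>x)\le2e^{-2x^2/n_i}$, and integrating this gives $\E[M_i^4]\le n_i^2$. By H\"older's inequality,
\[
\E[(M_i)_+]=\frac12\E|M_i|\ge\frac{(\E[M_i^2])^{3/2}}{2(\E[M_i^4])^{1/2}}\ge\frac12\Big(\frac3{16}\Big)^{3/2}\sqrt{n_i}\ge\frac1{40}\sqrt{n/K}.
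\]
So the first terms of \eqref{eq:lb-split} contribute at least $\sqrt{nK}/40$ in expectation.

If $K=1$, no round is stray and the other terms vanish. Otherwise $K\le10^{-6}k/A^2$. The expected number of stray rounds is at most $16K^2R$. Only stray rounds contribute to the martingales $M_i'$, and each contributes to two of them. Thus $\sum_i\E[(M_i')^2]\le8K^2R$, and by Cauchy--Schwarz,
\[
\sum_i\E|M_i'|\le\sqrt{8K^3R}\le\frac{\sqrt{8A}\,K}{k}\sqrt{nK}\le10^{-3}\sqrt{nK}.
\]
In a stray round, $|\theta_t-p_t|\le4K(\theta_t-p_t)^2$. Using $n\le k^3$,
\[
\sum_i\E[\beta_i]\le4KR\le4A\sqrt{K/k}\,\sqrt{nK}\le4\cdot10^{-3}\sqrt{nK}.
\]
Substituting into \eqref{eq:lb-split} gives $n\,\E[\ece_I(p)]\ge\sqrt{nK}/50$. The last inequality of the lemma follows from $K\ge\frac12\min\{n,10^{-6}k/A^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On any stream with means $\theta_t$,
\begin{equation}
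\E\big[(y_t-p_t)^2-(y_t-\theta_t)^2\big]=\E\big[(p_t-\theta_t)^2\big].\label{eq:excess}
\end{equation}

\textbf{Part (a).} If $\theta_t$ is a function of $b_t$ on a window $J$, then $|J|\,\Rcal_J(q)\le\sum_{t\in J}(y_t-\theta_t)^2$. For such a window, the hypothesis and \eqref{eq:excess} give
\begin{equation}
\E\sum_{t\in J}(p_t-\theta_t)^2\le Am.\label{eq:track}
\end{equation}
We apply Lemma~\ref{lem:noise} with $k=k_n$ and with $8A$ in place of $A$. Let $K$ be as in the lemma, and note that $K\le k$.
\begin{itemize}
\item \textbf{Case 1: $n\le r^3$.} Here $k=r$, so $K\le m$. Let the types cycle through $[K]$ over the whole horizon, and let $q_t$ be the mid-point of $B_{i_t}$. Then \eqref{eq:track} holds for $J=[T]$. Among $\lfloor T/n\rfloor\ge T/(2n)$ disjoint windows of length $n$, one has
\[
R\le2Amn/T\le8An/k^2,
\]
where we used $r^2\le4T/m$. Each type occurs at least $\lfloor n/K\rfloor$ times in this window.
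\item \textbf{Case 2: $n>r^3$.} Here $m\le T^{1/3}$ by assumption, so $m=r<n^{1/3}=k$. Split $I=[n]$ into $K$ consecutive segments, each of length at least $\lfloor n/K\rfloor$. Give segment $i$ the type $i$ and the expert bin $1+(i\bmod m)$. Rounds after $n$ are arbitrary. Partition $I$ into $\lceil K/m\rceil$ windows, each made of at most $m$ consecutive segments. Inequality \eqref{eq:track} holds on each of them, so
\[
R\le Am\lceil K/m\rceil\le A(K+m)\le2Ak=2An/k^2.
\]
\end{itemize}
In both cases, Lemma~\ref{lem:noise} gives the claim.

\medskip
\textbf{Part (b).} We apply Lemma~\ref{lem:noise} with $k=1/\eta\ge n^{1/3}$ and $A=2$. Let the types cycle through $[K]$, and set $q_t=\theta_t$. By the hypothesis and \eqref{eq:excess}, $\E\sum_{t\le T}(p_t-\theta_t)^2\le\eta^2T$. One of $\lfloor T/n\rfloor$ disjoint windows of length $n$ therefore has $R\le2\eta^2n=An/k^2$, and the lemma gives the claim.
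\end{proof}

\end{document}
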